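# Hybrid Method with Perturbation for Continuous Pseudocontractions in Uniformly Convex Spaces with the Countable Orthogonality Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a uniformly convex real Banach space $X$, and let $\Omega\neq\emptyset$ be the common fixed point set of countably many continuous pseudocontractive self-mappings of $C$. We construct a hybrid method that uses finitely many perturbed values of the mappings at each step, with known error bounds tending to zero. It converges in norm to the metric projection $P_\Omega x_0$ provided that $X$ has a countable orthogonality property, which holds in all separable spaces and all Hilbert spaces. No smoothness, Opial or Lipschitz condition is needed. The property is also necessary: without it, no deterministic method based on values of the mappings finds nearest fixed points in general. Finally, we give a strictly convex renorming of $\ell_2$ with the Kadec–Klee property in which no deterministic method based on approximate values finds the nearest fixed point of every nonexpansive mapping that has one.

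## 1. Introduction and Preliminaries

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. A mapping $T:C\to C$ is *pseudocontractive* if

$$\|x-y\|\le\|x-y+t[(I-T)x-(I-T)y]\|,\qquad \forall x,y\in C,\ t>0. \tag{1.1}$$

In a Hilbert space this is equivalent to $\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2$. Every nonexpansive mapping is pseudocontractive. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. If $X$ is reflexive and strictly convex, $P_Dx$ denotes the unique point of a nonempty closed convex set $D$ nearest to $x$.

Ishikawa [1] approximated fixed points of Lipschitzian pseudocontractions on compact convex subsets of Hilbert spaces. Hybrid projection methods [2, 3] dispense with compactness and identify the limit as the fixed point nearest to the initial point. They were adapted to Lipschitzian pseudocontractions by Zhou [4] and by Yao, Liou and Marino [5]. Ceng and Wen added a perturbation and treated finite families.

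**Theorem CW** (see [6, Theorem 2.7]). *Let $X$ be a Hilbert space, and let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitzian pseudocontractions, repeated cyclically, with common fixed point set $\Omega\ne\emptyset$. Let $F:C\to X$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Suppose that $0<\mu<2\eta/\kappa^2$, $\alpha_n\in[a,b]\subset(0,1/(L+1))$, $\lambda_n\in[0,1)$ and $\lambda_n\to0$. Put $\widetilde T_n=P_C(I-\lambda_n\mu F)T_n$, $C_1=C$, $x_1=P_Cx_0$ and*

$$\begin{aligned}
y_n&=(1-\alpha_n)x_n+\alpha_n\widetilde T_nx_n,\\
C_{n+1}&=\{z\in C_n:\alpha_n\|y_n-\widetilde T_ny_n\|^2\le2\langle x_n-z,y_n-\widetilde T_ny_n\rangle-2\langle T_ny_n-\widetilde T_ny_n,y_n-z\rangle\},\\
x_{n+1}&=P_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega x_0$.*

In Hilbert spaces, families can also be handled by Halpern–Ishikawa schemes [7], and line searches can replace Lipschitz constants [8]. The passage to Banach spaces is a different matter. Anchored schemes in sufficiently smooth spaces [9, 10] converge to the value of a sunny nonexpansive retraction, which need not be the nearest fixed point. For example, if $Tx=\int_0^1x$ on $L^p[0,1]$, they return the mean of $x_0$, which for $p\ne2$ is in general not the constant nearest to $x_0$. The Banach space hybrid method of Kimura and Takahashi [11] concerns relatively nonexpansive mappings, a different class. For the metric projection, the closest result is the following.

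**Theorem MT** (see [12]). *Let $X$ be uniformly convex and smooth, with duality mapping $J$. Let $C$ be bounded, $T:C\to C$ nonexpansive, $x_0\in C$, $t_n\in(0,1)$ and $t_n\to0$. Put*

$$\begin{aligned}
C_n&=\overline{\operatorname{co}}\,\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\\
D_n&=\{z\in C:\langle x_n-z,J(x_0-x_n)\rangle\ge0\},\qquad x_{n+1}=P_{C_n\cap D_n}x_0 .
\end{aligned}\tag{1.3}$$

*Then $\{x_n\}$ converges strongly to $P_{\operatorname{Fix}(T)}x_0$.*

Extensions to asymptotically nonexpansive type mappings and to finite families of strict pseudocontractions appear in [13, 14]. However, a single step of (1.3) requires knowledge of $T$ on all of $C$, whereas a step of (1.2) requires two values. We ask in which spaces the conclusion of Theorem CW can be reached with finitely many values per step.

To make the question precise, fix $X$, $C$ and $x_0$. A *method* is a deterministic rule that, at step $n$, requests finitely many values $T_iy$ with $y\in C$ and then outputs $x_n\in X$. Each choice may be an arbitrary function of the earlier answers. The method *uses approximate values* if it attaches a positive tolerance to each request and may receive any vector within that tolerance of $T_iy$. Convergence is then required for all such answers.

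For $u\in X$ and $D\subset X$, write $u\perp D$ if $\|u\|\le\|u+y\|$ for all $y\in\operatorname{span}D$. We say that $X$ has the *countable orthogonality property* if

$$\text{for each } f\in X^*\text{ there is a countable } D_f\subset X\text{ such that } u\perp D_f\ \Longrightarrow\ f(u)=0. \tag{CO}$$

Separable spaces satisfy (CO), with $D_f$ dense. Hilbert spaces satisfy it with $D_f$ consisting of the vector that represents $f$.

We prove that, in a uniformly convex space, (CO) is necessary and sufficient for the existence of methods converging to $P_\Omega x_0$ for all countable families of continuous pseudocontractions with $\Omega\ne\emptyset$ (Theorems 2.2 and 2.6). This covers every separable uniformly convex space, in particular $L^p[0,1]$ for $1<p<\infty$, and every problem covered by Theorem CW. Theorem 2.8 shows that, for methods using approximate values, uniform convexity cannot be weakened to reflexivity, strict convexity and the Kadec–Klee property.

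We turn to the tools. Weak convergence is denoted by $\rightharpoonup$. The *Kadec–Klee property* says that $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. The *demiclosedness principle* says that, for each nonexpansive self-mapping $S$ of a closed convex set, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $Sz=z$. We call $X$ *admissible* if it is reflexive and strictly convex and has both properties.

**Lemma 1.1** (see [15, 16]). *Every uniformly convex Banach space is admissible. So is every reflexive, strictly convex space with the Kadec–Klee property that satisfies Opial's condition.*

**Lemma 1.2** (see [17, 18]). *Let $T:C\to C$ be a continuous pseudocontraction. For each $z\in C$, the equation $2y-Ty=z$ has a unique solution $y=Rz$ in $C$.*

Taking $t=1$ in (1.1), we see that $R$ is nonexpansive and that

$$\operatorname{Fix}(R)=\operatorname{Fix}(T),\qquad \|z-Rz\|\le\|z-Tz\|. \tag{1.4}$$

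By existence and uniqueness in Lemma 1.2, each closed convex $T$-invariant subset of $C$ is $R$-invariant. For a family $\{T_i\}$, we denote the corresponding mappings by $R_i$.

**Lemma 1.3** (cf. [19]). *Let $X$ be reflexive and strictly convex, and let $T_i:C\to C$ be continuous pseudocontractions with common fixed point set $\Omega$. Then $\Omega$ is closed and convex. If $S\subset C$ is nonempty, closed, convex and invariant under every $R_i$, then $P_Sw\in\Omega$ for all $w\in\Omega$.*

*Proof.* In a strictly convex space, the fixed point set of a nonexpansive mapping on a closed convex set is closed and convex. Also, $R_iP_Sw\in S$ and $\|R_iP_Sw-w\|\le\|P_Sw-w\|$, so $R_iP_Sw=P_Sw$. □

**Lemma 1.4** (see [20]). *The norm of a nonzero reflexive space is Fréchet differentiable on a dense set.*

## 2. Main Result

In a Banach space, the information $\|y-w\|\le\|2y-T_iy-w\|$ about $w\in\Omega$ does not define a convex set of points $w$. It is, however, a linear condition on the function $\|\cdot-w\|$. We therefore build the shrinking sets in a space of real sequences. They provide estimates of distances to $\Omega$, which tell us when enough approximate fixed points have been collected.

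**Algorithm 2.1.** Let $T_1,T_2,\ldots$ be self-mappings of $C$, with repetitions allowed. Let $x_0\in X$, $\lambda_n\ge0$, $\lambda_n\to0$ and $\mathcal C_0=\mathbb R^{\mathbb N}$. Step $n\ge1$ receives a *test point* $y_n\in C$, which may depend on the earlier steps, and proceeds as follows.

(i) Obtain perturbed values $v^n_{i,a}\in X$ with $\|v^n_{i,a}-T_iy_a\|\le\lambda_n$ for $i,a\le n$.

(ii) Let $\mathcal C_n$ consist of those $\phi\in\mathcal C_{n-1}$ that satisfy, for all $a,b,c,i\le n$,

$$\phi_a\le\tfrac12(\phi_b+\phi_c)+\|y_a-\tfrac12(y_b+y_c)\|, \tag{2.1}$$

$$\phi_a\le\phi_b+\|2y_a-v^n_{i,a}-y_b\|+\lambda_n. \tag{2.2}$$

For $j\le n$, compute

$$\rho_n(j)=\min_{\phi\in\mathcal C_n}\ \max_{a\le n}\big|\phi_a-\|y_a-y_j\|\big|. \tag{2.3}$$

(iii) For $1\le k\le n$, put

$$\Omega_{n,k}=\Big\{y_j:\ j\le n,\ \max_{i\le k}\|y_j-v^n_{i,j}\|+\lambda_n\le\frac1k\Big\}.$$

Let $k_n$ be the largest $k\le n$ such that $\Omega_{n,k}\neq\emptyset$ and

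$$\operatorname{dist}(y_l,\Omega_{n,k})\le2\rho_n(l)+\frac1k,\qquad l=1,\dots,k, \tag{2.4}$$

and put $\Omega_n=\Omega_{n,k_n}$. If there is no such $k$, put $k_n=0$ and $\Omega_n=\{y_1\}$.

(iv) Let $x_n$ be a point of the finite set $\Omega_n$ nearest to $x_0$, with ties broken by the least index.

The constraints defining $\mathcal C_n$ involve only $\phi_1,\dots,\phi_n$, and $0\in\mathcal C_n$. Hence (2.3) is a finite linear program whose minimum is attained, and the algorithm is well defined.

**Theorem 2.2.** *Let $X$ be admissible, for instance uniformly convex. Let $T_i:C\to C$, $i\ge1$, be continuous pseudocontractions with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Suppose that the closure $K$ of $\{y_n:n\ge1\}$ is convex and invariant under every $T_i$. Then $\Omega_K=\Omega\cap K$ is nonempty, and Algorithm 2.1 has the following properties:*

(a) *$\operatorname{dist}(w,\Omega_n)\to0$ for every $w\in\Omega_K$;*

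(b) *if $z_n\in\Omega_n$, then $\|z_n-T_iz_n\|\to0$ for every $i$, and every weak cluster point of $\{z_n\}$ belongs to $\Omega_K$;*

(c) *$\{x_n\}$ converges strongly to $P_{\Omega_K}x_0$.*

*In particular, if $C$ is separable and $\{y_n\}$ is dense in $C$, then $x_n\to P_\Omega x_0$.*

*Proof.* First we show that $\rho(j)=\lim_n\rho_n(j)$ exists and that

$$\rho_n(j)\le\rho(j)\le\operatorname{dist}(y_j,\Omega). \tag{2.5}$$

Take $w\in\Omega$ and put $\phi_a=\|y_a-w\|$. The triangle inequality gives (2.1). By (1.1) with $t=1$,

$$\|y_a-w\|\le\|2y_a-T_iy_a-w\|\le\|y_b-w\|+\|2y_a-v^n_{i,a}-y_b\|+\lambda_n,$$

which is (2.2). Thus $\phi\in\mathcal C_n$ for all $n$, and so $\rho_n(j)\le\|y_j-w\|$. Since the sets $\mathcal C_n$ decrease, $\rho_n(j)$ is nondecreasing in $n$. This proves (2.5).

Next we prove the converse estimate: for each $j$,

$$\text{there is } w_j\in\Omega_K\text{ with }\|w_j-y_j\|\le2\rho(j). \tag{2.6}$$

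Choose minimizers $\phi^n$ in (2.3). For $n\ge\max\{a,j\}$ we have $|\phi_a^n-\|y_a-y_j\||\le\rho(j)$. A diagonal subsequence therefore converges coordinatewise to some $\phi$. Each $\mathcal C_m$ is closed under such limits and contains $\phi^n$ for $n\ge m$. Hence $\phi\in\bigcap_m\mathcal C_m$.

Taking $b=c$ in (2.1) gives $|\phi_a-\phi_b|\le\|y_a-y_b\|$. So there is a $1$-Lipschitz function $\Phi:K\to\mathbb R$ with $\Phi(y_a)=\phi_a$. Let $n\to\infty$ in (2.2), and then use the density of the test points and the continuity of $T_i$. For all $y,z,z'\in K$ and all $i$, we obtain

$$\begin{aligned}
\Phi(y)&\le\tfrac12(\Phi(z)+\Phi(z'))+\|y-\tfrac12(z+z')\|,\\
\Phi(y)&\le\Phi(z)+\|2y-T_iy-z\|,\\
\big|\Phi(z)-\|z-y_j\|\big|&\le\rho(j).
\end{aligned}\tag{2.7}$$

The first line, with $y=\frac12(z+z')$, shows that $\Phi$ is convex. The second, with $y=R_iz\in K$, gives $\Phi(R_iz)\le\Phi(z)$. Consequently,

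$$S=\{z\in K:\Phi(z)\le\Phi(y_j)\}$$

is nonempty, closed, convex and invariant under every $R_i$. By Lemma 1.3, it contains a point $w_j\in\Omega$. The third line of (2.7) yields

$$\|w_j-y_j\|\le\Phi(w_j)+\rho(j)\le\Phi(y_j)+\rho(j)\le2\rho(j).$$

This proves (2.6), and in particular $\Omega_K\ne\emptyset$.

We now show that $k_n\to\infty$. Fix $k$. For each $l\le k$, density and continuity provide an index $j(l)$ such that

$$\|y_{j(l)}-w_l\|<\frac1{2k},\qquad\max_{i\le k}\|y_{j(l)}-T_iy_{j(l)}\|<\frac1{2k}.$$

For all sufficiently large $n$ and all $l\le k$, we have $k\le n$, $j(l)\le n$, $2\lambda_n\le1/(2k)$ and $2\rho(l)\le2\rho_n(l)+1/(2k)$. Then $y_{j(l)}\in\Omega_{n,k}$, and

$$\|y_l-y_{j(l)}\|\le2\rho(l)+\frac1{2k}\le2\rho_n(l)+\frac1k .$$

Thus (2.4) holds, and $k_n\ge k$ for all large $n$.

To prove (a), take $w\in\Omega_K$ and any index $l$. Once $k_n\ge l$, (2.4) and (2.5) give

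$$\operatorname{dist}(w,\Omega_n)\le\|w-y_l\|+2\rho_n(l)+\frac1{k_n}\le3\|w-y_l\|+\frac1{k_n}.$$

Since $y_l$ can be chosen arbitrarily close to $w$, (a) follows.

If $z_n\in\Omega_n$ and $i\le k_n$, then (1.4) gives

$$\|z_n-R_iz_n\|\le\|z_n-T_iz_n\|\le1/k_n\to0.$$

The demiclosedness principle and the weak closedness of $K$ now yield (b).

Finally, put $q=P_{\Omega_K}x_0$. By (a),

$$\limsup_n\|x_n-x_0\|\le\|q-x_0\|. \tag{2.8}$$

Thus $\{x_n\}$ is bounded. By (b) and (2.8), each weak cluster point $z$ lies in $\Omega_K$ and satisfies $\|z-x_0\|\le\|q-x_0\|$, so $z=q$. Hence $x_n\rightharpoonup q$ and $\|x_n-x_0\|\to\|q-x_0\|$. The Kadec–Klee property gives $x_n\to q$. □

**Corollary 2.3.** *Let $X$ be separable and uniformly convex, and let $A_i:X\to X$ be continuous accretive operators with $Z=\bigcap_iA_i^{-1}(0)\neq\emptyset$. Then Algorithm 2.1, applied to $T_i=I-A_i$ with dense test points, converges strongly to $P_Zx_0$.*

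*Proof.* Accretivity of $A_i$ is condition (1.1) for $T_i$. □

The monotone operator $F$ in (1.2) has no influence on the limit. With a different rule in step (iv), such an operator can be used to select the limit.

**Corollary 2.4.** *Under the assumptions of Theorem 2.2, suppose that $K=C$. Let $F:C\to X^*$ be continuous and satisfy $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^r$ for some $\eta>0$ and $r>1$. Let $\hat x_n$ minimize over $\Omega_n$ the function*

$$G_n(x)=\max_{z\in\Omega_n}\Big\{\langle Fx,x-z\rangle-\frac\eta2\|x-z\|^r\Big\}.$$

*Then $\{\hat x_n\}$ converges strongly to the unique $x^*\in\Omega$ such that $\langle Fx^*,z-x^*\rangle\ge0$ for all $z\in\Omega$.*

*Proof.* A continuous, strictly monotone, coercive variational inequality on a nonempty closed convex subset of a reflexive space has a unique solution [21, Chapter III]. So $x^*$ exists. By (a), choose $q_n\in\Omega_n$ with $q_n\to x^*$. By (b), every bounded sequence $z_n\in\Omega_n$ satisfies

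$$\liminf_n\langle Fq_n,z_n-q_n\rangle\ge0. \tag{2.9}$$

Since $G_n(q_n)\ge0$ and $r>1$, the maximizers in $G_n(q_n)$ are bounded. Thus (2.9) gives $G_n(q_n)\to0$. The assumption on $F$ implies

$$\langle Fq_n,\hat x_n-q_n\rangle+\frac\eta2\|\hat x_n-q_n\|^r\le G_n(\hat x_n)\le G_n(q_n)\to0.$$

Hence $\{\hat x_n\}$ is bounded, and (2.9) gives $\hat x_n-q_n\to0$. □

When $C$ is not separable, the test points have to be generated during the computation.

**Algorithm 2.5.** Let $X$ be admissible and satisfy (CO). For each $z\in X$, use the Hahn–Banach theorem to fix $f_z,g_z$ in the unit ball of $X^*$ with

$$f_z(z)=\|z\|,\qquad g_z(z)-\sup_Cg_z=\operatorname{dist}(z,C). \tag{2.10}$$

Put $z_1=x_0$ and $E_0=\{0\}$. At step $n$, set $y_n=P_Cz_n$ and perform step $n$ of Algorithm 2.1. Let $E_n=\{\gamma_{n,1},\gamma_{n,2},\dots\}$ be an enumeration of the rational linear span of

$$E_{n-1}\cup\{z_n,y_n\}\cup\{v^n_{i,a}:i,a\le n\}\cup D_{f_{z_n}}\cup D_{g_{z_n}}. \tag{2.11}$$

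Write $n=2^{s-1}(2t-1)$ with positive integers $s,t$, so that $s\le n$, and put $z_{n+1}=\gamma_{s,t}$.

In a Hilbert space, one may take $D_{f_z}=\{z\}$ and $D_{g_z}=\{z-P_Cz\}$. The last two sets in (2.11) can then be omitted.

**Theorem 2.6.** *For an admissible space $X$, in particular for a uniformly convex one, the following statements are equivalent.*

(a) *$X$ satisfies* (CO).

(b) *For every nonempty closed convex $C\subset X$ and every $x_0\in X$, there is a method using approximate values that converges strongly to $P_\Omega x_0$ for every countable family of continuous pseudocontractions $T_i:C\to C$ with $\Omega\neq\emptyset$.*

(c) *For $C=X$ and every $x_0\in X$, there is a method using exact values that converges weakly to $P_{\operatorname{Fix}(T)}x_0$ for every linear operator $T$ of norm at most one and rank at most one.*

*Under* (a), *Algorithm 2.5 converges strongly to $P_\Omega x_0$ for all the families in* (b) *and any $\lambda_n\to0$.*

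*Proof.* (a)⇒(b). Run Algorithm 2.5. By construction, $\{z_n:n\ge1\}=\bigcup_nE_n$. The closure $Y$ of this set is therefore a closed linear subspace containing $x_0$.

Every $y_n$ belongs to $C\cap Y$. If $y\in C\cap Y$ and $z_{n_k}\to y$, then $\|y_{n_k}-z_{n_k}\|\le\|y-z_{n_k}\|\to0$. So the closure of the test points is $K=C\cap Y$. Moreover, $T_iy_a=\lim_nv^n_{i,a}\in Y$, whence $T_i(K)\subset K$. Theorem 2.2 gives $x_n\to P_{\Omega\cap K}x_0$. It remains to prove that $w=P_\Omega x_0$ lies in $K$.

Put $q=P_Yw$ and $u=w-q$. Then $u\perp Y$, so (2.11) gives $f_{z_n}(u)=g_{z_n}(u)=0$ for all $n$. By (2.10),

$$\|z+u\|\ge\|z\|,\qquad\operatorname{dist}(z+u,C)\ge\operatorname{dist}(z,C) \tag{2.12}$$

for every $z=z_n$, and by continuity for every $z\in Y$.

The second inequality with $z=q$ shows that $q\in C$. Hence $q=P_Kw$, and $q\in\Omega$ by Lemma 1.3. The first inequality with $z=q-x_0$ gives $\|q-x_0\|\le\|w-x_0\|$. Uniqueness of the nearest point forces $w=q\in K$. Choosing all $\lambda_n>0$ proves (b).

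(b)⇒(c). Exact values meet every tolerance, and the operators in (c) are nonexpansive and fix $0$.

(c)⇒(a). Let $Z$ be the set of $f\in X^*$ for which a set $D_f$ as in (CO) exists. Countable unions of countable sets are countable, so $Z$ is a closed linear subspace.

Suppose that the norm is differentiable at $x_0\neq0$, with derivative $f$. We claim that $f\in Z$. Run the method for $x_0$ on $T=0$, and let $D$ be the countable set of points at which values are requested. The outputs converge weakly to $0$.

Take $u\ne0$ with $u\perp D$. By the Hahn–Banach theorem, there is $g\in X^*$ with

$$g|_D=0,\qquad g(u)=1,\qquad\|g\|=1/\|u\|.$$

The operator $T'x=g(x)u$ is a norm-one projection onto $\mathbb Ru$ that vanishes on $D$. By induction on the requests, the method produces the same outputs for $T'$ as for $T=0$. Hence $P_{\mathbb Ru}x_0=0$. The function $t\mapsto\|x_0+tu\|$ is therefore minimal at $0$, and $f(u)=0$. This proves the claim.

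If $Z\ne X^*$, reflexivity provides $w\ne0$ annihilated by $Z$. By Lemma 1.4, choose a point of differentiability $x_0$ with $\|x_0-w\|<\|w\|/2$. Its derivative $f\in Z$ satisfies

$$f(w)\ge\|x_0\|-\|x_0-w\|\ge\|w\|-2\|x_0-w\|>0,$$

a contradiction. □

**Corollary 2.7.** *Let $X=L^p(\nu)$ with $1<p<\infty$. The statements of Theorem 2.6 hold if and only if $p=2$ or $L^p(A)$ is separable for every measurable set $A$ of finite measure.*

*Proof.* The case $p=2$ is clear. Suppose that all these spaces $L^p(A)$ are separable. Each $f\in X^*$ is represented by a function supported on a $\sigma$-finite set $A$, and $L^p(A)$ is separable. Take $D_f$ dense in $L^p(A)$. If $u\perp D_f$, then $\|u\|\le\|u-u1_A\|$. Thus $u1_A=0$ and $f(u)=0$.

Now let $p\ne2$, and suppose that $L^p(A)$ is nonseparable for some $A$ of finite measure. By Maharam's theorem [22], $X$ is isometric to $L^p([0,1]^\Gamma)\oplus_pX'$ for an uncountable set $\Gamma$ and some space $X'$. Let $f$ be integration of the first component.

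The first components of the elements of a countable set $D$ depend on only countably many coordinates. Choose another coordinate $\gamma$, put $B=\{\omega:\omega_\gamma\le1/3\}$, and define, in the first summand and its dual,

$$u=2^{1/(p-1)}1_B-1_{B^c},\qquad g=|u|^{p-1}\operatorname{sgn}u=2\cdot1_B-1_{B^c}. \tag{2.13}$$

By independence, $g$ annihilates $D$. Hölder's inequality then gives $u\perp D$. But $f(u)=(2^{1/(p-1)}-2)/3\ne0$, so (CO) fails. □

The remaining result shows that the demiclosedness principle cannot be omitted from the definition of an admissible space.

**Theorem 2.8.** *There are an equivalent strictly convex norm on $\ell_2$ with the Kadec–Klee property and a point $x_0$ with the following property. In the resulting space $X$, no method using approximate values converges, even weakly, to $P_{\operatorname{Fix}(T)}x_0$ for every nonexpansive $T:X\to X$ having a fixed point.*

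*Proof.* We first construct the norm. Let $|\cdot|$ be the usual norm of $\ell_2$, let $e_0,e_1,\ldots$ be its orthonormal basis, and let $e_m^*$ be the coordinate functionals. Put $b_m=e_m+e_0/5$ for $m\ge1$. For $a\in\ell_1$ and $z\in\ell_2$, define $Ua=\sum_{m\ge1}a_mb_m$ and

$$M(a,z)=\|a\|_1+3|z|+\Big(\sum_{m\ge1}\frac{a_m^2}{m^2}+|z|^2\Big)^{1/2},\qquad \|x\|=\inf\{M(a,z):Ua+z=x\}. \tag{2.14}$$

Then $\|\cdot\|$ is a norm, and $\frac12|x|\le\|x\|\le4|x|$.

We claim that if $Ua^k+z^k\rightharpoonup x$ and $\limsup_kM(a^k,z^k)\le\|x\|$, then $\{(a^k,z^k)\}$ has a norm convergent subsequence in $\ell_1\times\ell_2$. Pass to a subsequence along which $a^k\to a\in\ell_1$ coordinatewise, $z^k\rightharpoonup z$, and

$$\|a^k-a\|_1\to t,\qquad\sum_m(a_m^k-a_m)\to\tau,\qquad|z^k|\to|z|+s.$$

Here $s\ge0$, $|\tau|\le t$ and $\|a^k\|_1\to\|a\|_1+t$. Comparing coordinates gives $x=Ua+z+\tau e_0/5$. The last term of $M$ is lower semicontinuous under this convergence, so

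$$M(a,z)+t+3s\le\liminf_kM(a^k,z^k)\le\|x\|\le M(a,z)+\tfrac45t.$$

Thus $t=s=0$, which proves the claim.

Applied to minimizing sequences, the claim shows that the infimum in (2.14) is attained. Applied to optimal representations of a sequence with $x^k\rightharpoonup x$ and $\|x^k\|\to\|x\|$, and to its subsequences, it gives the Kadec–Klee property.

Suppose that $\|x\|=\|x'\|=1$ and $\|x+x'\|=2$. Optimal representations of $x$ and $x'$ then give equality in the triangle inequality for the last term of $M$, which is an inner product norm. The two representations are therefore positively proportional. Both have $M=1$, so they coincide, and $x=x'$. Hence $X$ is strictly convex.

For distinct $m,n\ge1$, each of the functionals $\pm4e_0^*$, $\pm e_n^*$ and $(1+1/m)e_m^*-e_n^*$ takes at $Ua+z$ a value at most $M(a,z)$. They thus have norm at most one on $X$. Together with the bound $\|b_m\|\le1+1/m$, this gives

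$$\|b_m\|=1+\frac1m,\qquad\|b_m-b_n\|\ge\|b_m\|+\|b_n\|-\frac1n,\qquad\|b_n\|-\|y-b_n\|\le\frac1n+e_n^*(y) \tag{2.15}$$

for all $y\in X$.

Next we construct the mappings. For $0\le\varepsilon<1$, put

$$h_{m,\varepsilon}(x)=\big(\|b_m\|-\varepsilon-\|x-b_m\|\big)_+\,\frac{b_m}{\|b_m\|}.$$

This mapping is nonexpansive and vanishes outside the open ball with center $b_m$ and radius $\|b_m\|-\varepsilon$. Call a sum $T$ of such mappings *separated* if the distance between any two centers is at least the sum of the corresponding radii.

A separated sum is nonexpansive. The only case to check is that $x,x'$ lie in different balls, with centers $c,c'$ and radii $r,r'$, and then

$$\|Tx-Tx'\|\le r-\|x-c\|+r'-\|x'-c'\|\le\|x-x'\|.$$

We always have $T0=0$. A nonzero fixed point $x$ lies in one of the balls and satisfies

$$\|x\|=\|b_m\|-\varepsilon-\|x-b_m\|\le\|x\|-\varepsilon.$$

Therefore $\operatorname{Fix}(T)=\{0\}$ if all the parameters $\varepsilon$ are positive.

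Put $x_0=5e_0$. If a separated sum $T$ contains $h_{m,0}$, then $Tb_m=b_m$. In that case $q=P_{\operatorname{Fix}(T)}x_0$ satisfies

$$4(5-e_0^*(q))\le\|x_0-q\|\le4|x_0-b_m|=4\sqrt{24.04},$$

and consequently

$$e_0^*(q)>1/20. \tag{2.16}$$

Now suppose that a method as in the statement exists. We answer its requests in stages, constructing indices $m_1<m_2<\cdots$, steps $0=n_0<n_1<\cdots$ and numbers $\varepsilon_k>0$. Let $\delta_k$ be the minimum of $1$ and all tolerances used through step $n_k$. We shall take $\varepsilon_k=\delta_k/2$.

At stage $k$, use (2.15) to choose $m_k$ larger than the preceding indices and so large that

$$1/m_k\le\varepsilon_l\quad(l<k),\qquad\|h_{m_k,0}(y)\|\le\delta_{k-1}/2$$

for each of the finitely many points $y$ requested so far. By (2.15), the sum

$$S_k=\sum_{l<k}h_{m_l,\varepsilon_l}+h_{m_k,0}$$

is separated. From step $n_{k-1}+1$ on, answer with the exact values of $S_k$.

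The earlier answers are valid for $S_k$. Indeed, a request $y$ made at stage $l<k$ was answered by $S_ly$. Replacing $h_{m_l,0}$ by $h_{m_l,\varepsilon_l}$ changes this value by at most $\delta_l/2$. At most one of the later summands is nonzero at $y$, and its norm is at most $\delta_l/2$. Hence $\|S_ky-S_ly\|\le\delta_l$.

By the assumed convergence and (2.16), there is a step $n_k>n_{k-1}$ with $e_0^*(x_{n_k})>1/20$. End stage $k$ there and put $\varepsilon_k=\delta_k/2$.

Finally, let $T=\sum_kh_{m_k,\varepsilon_k}$. This sum is separated, and $\operatorname{Fix}(T)=\{0\}$. The estimate just given shows that all the answers are valid for $T$. Yet $e_0^*(x_{n_k})>1/20$ for every $k$, so $\{x_n\}$ does not converge weakly to $0$. This is a contradiction. □

**Remark 2.9.** Algorithm 2.1 searches through a dense set and comes with no rate or stopping test. In $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, this cannot be remedied. For small $\varepsilon>0$ and $x_0=1$, no method can stop, for every nonexpansive $T$ with a fixed point, at a point $x$ satisfying

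$$\|x-Tx\|\le\varepsilon,\qquad\|x-x_0\|\le\operatorname{dist}(x_0,\operatorname{Fix}(T))+\varepsilon. \tag{2.17}$$

Indeed, let $D$ be the finite set of requests made for $T=0$. Lyapunov's convexity theorem gives a set $B$ of measure $1/3$ with $\int_By=\frac13\int y$ for all $y\in D$. With $u$ and $g$ as in (2.13), the norm-one projection $T'x=\|u\|^{-p}(\int gx)\,u$ vanishes on $D$. Since $\int u\ne0$, we have $\operatorname{dist}(1,\mathbb Ru)=1-c_p$, where $c_p>0$ depends only on $p$. The method returns the same $x$ for $0$ and $T'$, and (2.17) cannot hold for both when $2\varepsilon<c_p$.

**Remark 2.10.** Theorems 2.2 and 2.6 retain the limit $P_\Omega x_0$ of Theorem CW. They replace Hilbert spaces by admissible spaces satisfying (CO), Lipschitz continuity by continuity, and finite families by countable ones. They also allow arbitrary perturbations with known vanishing bounds, whereas the sets in (1.2) need the unperturbed value $T_ny_n$. The gain comes from a different and more expensive iteration, and nothing new is asserted about (1.2) itself. Compared with Theorem MT, smoothness and boundedness are removed and each step uses finitely many values. Corollary 2.7 shows that this last improvement is impossible in some spaces covered by Theorem MT. We do not know whether Theorem 2.8 holds for exact values.

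Several ingredients are classical. Shrinking sets come from [3]. Properties (a) and (b) of Theorem 2.2 express Mosco convergence, and the deduction of (c) follows Tsukada [23]; see also [11]. The invariant sublevel sets of $\Phi$ are a form of the asymptotic center argument [24]. The construction of $Y$ is a separable reduction in the spirit of [25], and the impossibility proofs use resisting oracles [26]. Related questions about which fixed points can be computed as limits were studied by Neumann [27].
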